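# A NEWTON METHOD FOR NONLINEAR SECOND-ORDER CONE PROGRAMS UNDER QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semismooth Newton method for second-order cone programs converges fast under a nonsingularity condition which forces the multiplier to be unique. We modify the Newton equation by adding polynomially many rank conditions, selected by a sufficiently small threshold. For linear constraints and a twice continuously differentiable, possibly nonconvex objective, the resulting method is locally Q-superlinearly convergent at every KKT point where the objective grows quadratically on the feasible set. The rate is Q-quadratic if the Hessian is locally Lipschitz continuous. No constraint qualification, strict complementarity, error bound or condition on the multiplier is needed, and a primal variant works even if no multiplier exists. Nonlinear equality constraints are covered if the sum of the objective gap and the constraint violation grows quadratically. For twice continuously differentiable data, the growth exponent two cannot be increased for any deterministic method with a bounded number of second-order evaluations per iteration.

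**Key Words:** Nonlinear second-order cone program, semismooth Newton method, quadratic growth, critical multiplier, facial reduction, quadratic convergence

## 1 Introduction

We study the nonlinear second-order cone program (SOCP)

$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\ \ x\in\mathcal K, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable, and $\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_r$ with

$$\mathcal K_i:=\{s=(s_0,\bar s)\in\mathbb R\times\mathbb R^{n_i-1}\mid s_0\ge\|\bar s\|\}.$$

The KKT points $z=(x,\mu,\lambda)$ of (1) are the zeros of

$$M(z):=\begin{pmatrix}\nabla f(x)-h'(x)^T\mu-\lambda\\ h(x)\\ x-P_{\mathcal K}(x-\lambda)\end{pmatrix},$$

where $P_{\mathcal K}$ is the projection onto $\mathcal K$. For $h(x)=Ax-b$, Kanzow and Fukushima [11] combined a second-order condition with a nondegeneracy condition to show that all elements of the B-subdifferential $\partial_BM(z^*)$ are nonsingular. They concluded that the semismooth Newton method converges locally quadratically without strict complementarity; see also the journal version [10]. Wang and Zhang [19] related the nonsingularity of Clarke's Jacobian to the strong second-order sufficient condition and constraint nondegeneracy.

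Later work weakens these assumptions by changing the method. For semidefinite programs, Feng, Ding and Li [8] need either a weak second-order condition and nondegeneracy, or the strong second-order condition and a weak constraint qualification. Bao, Ding, Feng and Li [3] use the second-order sufficient condition and the strict Robinson constraint qualification. The method of Charisopoulos and Davis [6] requires a Lipschitzian error bound. In nonlinear programming, Izmailov and Solodov [9] and Wright [20] dispense with constraint qualifications, but keep a second-order condition on the Lagrangian.

Quadratic growth of $f$ on the feasible set is a weaker assumption than second-order sufficiency, and it involves no multiplier. Anitescu [1, 2] studied it for nonlinear programs under the Mangasarian–Fromovitz constraint qualification, and obtained superlinear convergence with possibly nonconvex, quadratically constrained subproblems. For convex $f$, proximal Newton methods converge fast under a related error bound, see Lee and Wright [12]. Applied to (1), however, each of their subproblems is an SOCP with the original feasible set.

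Our aim is to show that quadratic growth suffices for a Newton method whose iterations consist of linear algebra only. For linear constraints, we replace both hypotheses of [11, Theorem 3.8] by

$$f(x)\ge f(x^*)+\gamma\|x-x^*\|^2\quad\text{for all feasible }x\text{ near }x^*, \tag{2}$$

with some $\gamma>0$. If its threshold is small enough, our method converges Q-superlinearly from all points near any KKT point $(x^*,\mu^*,\lambda^*)$. It converges Q-quadratically if $\nabla^2f$ is locally Lipschitz continuous. The objective need not be convex or analytic. Example 4.3 satisfies (2), although at every multiplier the Lipschitzian error bound and even the weak second-order condition fail.

The main result, Theorem 3.5, is more general. It treats nonlinear $h$ under a growth condition that includes $\|h(x)\|$, and it requires growth only in the variables that enter the problem nonlinearly. It also admits two alternative hypotheses, which contain those of [11] and the SOCP analogues of those in [3, 8].

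Several ingredients are known. The first phase of the method is a numerical form of the facial reduction of Borwein and Wolkowicz [4], and thresholds are used to identify the active structure as in [3, 8]. Adding equations that express a rank deficiency is the idea of deflation [13] and of [9]. Truncated Newton steps for nonisolated zeros are analyzed by Zeng [21], and linearized inequalities go back to Robinson [16]. Our contribution is a system of polynomial size, built from second derivatives only, which is regular under quadratic growth.

Section 2 collects facts on the boundary of the cone and on truncated matrices. Section 3 presents the method and the main theorem, and Section 4 specializes to linear constraints. Section 5 shows that the growth exponent is optimal, and Section 6 contains final remarks.

Vector norms are Euclidean and matrix norms are spectral. We write $X^+$ for the Moore–Penrose inverse, $M'(z;w)$ for the directional derivative of $M$, and $D'(z)[w]$ for the derivative of a matrix function $D$ in the direction $w$.

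## 2 Boundary Points and Truncated Matrices

In this section, $\mathcal K$ is a single second-order cone and $\mathrm{bd}^+\mathcal K$ is its boundary without the origin. We put $g(s):=s_0-\|\bar s\|$, so that $\mathcal K=\{s\mid g(s)\ge0\}$.

**Lemma 2.1** *Let $s\in\mathrm{bd}^+\mathcal K$. Then $g$ is smooth near $s$, $\nabla g(ts)=\nabla g(s)$ for $t>0$, and $\nabla^2g(s)$ is negative semidefinite with $\nabla^2g(s)s=0$. If $\nabla g(s)^Te=0$ and $e^T\nabla^2g(s)e=0$, then $e\in\mathbb Rs$.*

**Proof.** Write $s=s_0(1,\bar v)$ with $\|\bar v\|=1$. Then

$$\nabla g(s)=\begin{pmatrix}1\\-\bar v\end{pmatrix},\qquad \nabla^2g(s)=-\frac1{s_0}\begin{pmatrix}0&0\\0&I-\bar v\bar v^T\end{pmatrix},$$

which gives the first claims. The two conditions on $e$ say that $e_0=\bar v^T\bar e$ and $\bar e\in\mathbb R\bar v$. Hence $e=e_0(1,\bar v)$. □

**Lemma 2.2** *Let $x,\lambda\in\mathrm{bd}^+\mathcal K$ with $x^T\lambda=0$. Then $\lambda=\lambda_0\nabla g(x)$, and $P_{\mathcal K}$ is smooth near $x-\lambda$. If $V:=P_{\mathcal K}'(x-\lambda)$ and $(I-V)d+V\eta=0$, then*

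$$\nabla g(x)^Td=0\qquad\text{and}\qquad \eta-\lambda_0\nabla^2g(x)d\in\mathbb R\lambda .$$

**Proof.** Orthogonality gives $x=x_0(1,\bar v)$ and $\lambda=\lambda_0(1,-\bar v)$ with $\|\bar v\|=1$. By [11, Lemmas 2.5 and 2.7], $P_{\mathcal K}$ is smooth near $x-\lambda$, and $V$ has the eigenvalue $1$ on $\mathbb Rx$, the eigenvalue $0$ on $\mathbb R\lambda$, and the eigenvalue $x_0/(x_0+\lambda_0)$ on $\{x,\lambda\}^\perp$. Let $d_\perp,\eta_\perp$ be the components in the last subspace. The equation then splits into $\lambda^Td=0$, $x^T\eta=0$ and $\lambda_0d_\perp+x_0\eta_\perp=0$. Since $\nabla^2g(x)d=-d_\perp/x_0$, the claim follows. □

For a matrix $X$ and $\tau\ge0$, let $X_\tau$ be obtained by replacing all singular values not exceeding $\tau$ by zero. Let $Q_\tau(X)$ be the orthogonal projector onto $\ker X_\tau$.

**Lemma 2.3** *Suppose that all nonzero singular values of $X_*$ are at least $\sigma$, and that $\delta:=\|X-X_*\|<\tau\le\sigma/2$. Then $\|X_\tau^+\|\le2/\sigma$ and*

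$$\|Q_\tau(X)-Q_0(X_*)\|\le\frac2\sigma\|XQ_0(X_*)\|\le\frac{2\delta}\sigma,\qquad \|Q_\tau(X^T)X_*Q_\tau(X)\|\le\frac{4\delta^2}\sigma .$$

**Proof.** By Weyl's inequality, exactly $\operatorname{rank}X_*$ singular values of $X$ exceed $\sigma/2$, and the others are at most $\delta$. Thus $\|X_\tau^+\|\le2/\sigma$ and $\|X_\tau-X_*\|\le2\delta$. The projectors $Q:=Q_\tau(X)$ and $Q_*:=Q_0(X_*)$ have equal rank, so

$$\|Q-Q_*\|=\|(I-Q)Q_*\|=\|X_\tau^+XQ_*\|.$$

This proves the first estimate. Next, $X_*Q=(X_*-X_\tau)Q$ has norm at most $2\delta$, and so has $Q_\tau(X^T)X_*$. The last estimate follows from $X_*=X_*X_*^+X_*$. □

## 3 Nonlinear Second-Order Cone Programs

We record the linear structure of (1) in two ways. First, $Ax=b$ denotes a possibly empty subsystem of $h(x)=0$ consisting of affine equations. Second, $E$ is a matrix with $n$ columns and at most $n$ rows such that

$$\nabla f(x+d)=\nabla f(x),\quad h'(x+d)=h'(x)\qquad\forall x\in\mathbb R^n,\ d\in\ker E. \tag{3}$$

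The choice $E=I$ is always possible.

Let $N:=2n+m$, and write directions as $w=(d,\nu,\eta)\in\mathbb R^N$. We number the cone blocks of $z$ by $z_i:=x_i$ and $z_{r+i}:=\lambda_i$ for $i=1,\dots,r$, and those of $w$ in the same way. We put $g_j(z):=g(z_j)$. For a KKT point $z^*$, define

$$\mathcal O:=\{j\mid z_j^*=0\},\qquad \mathcal B:=\{j\mid z_j^*\ne0,\ g_j(z^*)=0\},\qquad J_B:=\{i\le r\mid i,r+i\in\mathcal B\}. \tag{4}$$

By complementarity, $x_i^*=0$ or $\lambda_i^*=0$ for each $i\notin J_B$. We shall assume one of the following conditions.

**(A)** There is a $\gamma>0$ such that, for all $x\in\mathcal K$ near $x^*$ with $Ax=b$,

$$|f(x)-f(x^*)|+\|h(x)\|\ge\gamma\|E(x-x^*)\|^2 .$$

**(B)** $M'(z^*;w)=0$ implies $Ed=0$.

**(C)** $E=I$, and the bilinear form of $H:=\nabla^2f(x^*)-\sum_k\mu_k^*\nabla^2h_k(x^*)-\Sigma$ is nondegenerate on

$$\mathcal T:=\{d\mid h'(x^*)d=0,\ \ d_i=0\ (i\in\mathcal O,\ i\le r),\ \ \nabla g(x_i^*)^Td_i=0\ (i\in\mathcal B,\ i\le r)\}.$$

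Here $\Sigma$ is block diagonal, with blocks $\lambda_{i0}^*\nabla^2g(x_i^*)$ for $i\in J_B$ and zero blocks otherwise.

Our main interest is in (A). With $E=I$, it follows from (2) if all constraints are included in $Ax=b$. It also follows from (2) if every $x\in\mathcal K$ near $x^*$ with $Ax=b$ lies within $O(\|h(x)\|)$ of a feasible point $x'$, because then

$$\gamma\|x-x^*\|^2\le2\big(f(x')-f(x^*)\big)+2\gamma\|x-x'\|^2\le2|f(x)-f(x^*)|+O(\|h(x)\|).$$

The other two conditions are included to cover the earlier results. For $E=I$, (B) is the noncriticality of the multiplier [14]. It holds under the hypotheses of [11, Theorems 3.8 and 4.4], since semismoothness gives $M'(z^*;w)=Ww$ for some $W\in\partial_BM(z^*)$, see [15]. Condition (C) follows from the weak second-order condition of [8], which requires $H$ to be positive definite on $\mathcal T$.

To state the method, let $\Pi(s):=I-ss^T/\|s\|^2$. Given index sets $\mathcal O,\mathcal B,J_B$ and a subset $S\subseteq\mathcal B$, define

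$$G(z):=\begin{pmatrix}\nabla f(x)-h'(x)^T\mu-\lambda\\ h(x)\\ z_j\quad(j\in\mathcal O)\\ x_i-P_{\mathcal K_i}(x_i-\lambda_i)\quad(i\in J_B)\end{pmatrix}$$

and two matrix functions with $N$ columns,

$$C_S^1(z)w:=\begin{pmatrix}Ad\\ w_j\quad(j\in\mathcal O)\\ \Pi(z_j)w_j\quad(j\in S)\end{pmatrix},\qquad C_S^2(z)w:=\begin{pmatrix}C_S^1(z)w\\ Ed\\ h'(x)d\\ h'(x)^T\nu+\eta\end{pmatrix}.$$

The set $S$ will collect the blocks that are confined to a ray of their cone.

**Algorithm 3.1** Choose $z^0\in\mathbb R^N$ and a threshold $\tau>0$.

**(S.1)** Set $\mathcal O:=\{j\mid\|z_j^0\|\le\tau\}$ and $\mathcal B:=\{j\notin\mathcal O\mid|g_j(z^0)|\le\tau\}$, and define $J_B$ as in (4).

**(S.2)** Start with $S:=\emptyset$ and an empty list, and make two passes $\pi=1,2$. Before the second pass, add $i$ and $r+i$ to $S$ for all $i\in J_B$. In each pass, repeat the following.

- Append $C:=C_S^\pi$ to the list, and compute $a_j:=Q_\tau(C(z^0))\nabla g_j(z^0)$ for $j\in\mathcal B\setminus S$.
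- Call $T\subseteq\mathcal B\setminus S$ *dependent* if $T\ne\emptyset$ and $\operatorname{dist}(0,\operatorname{conv}\{a_j\mid j\in T\})\le\tau$. If $\mathcal B\setminus S$ is not dependent, end the pass.
- Otherwise scan $\mathcal B\setminus S$ in increasing order, and delete an index whenever the remaining set is still dependent. Add the resulting minimal dependent set to $S$.

Let $C_1,\dots,C_q$ be the list, with $C_1,\dots,C_p$ from the first pass. From now on, $S$ is the final set. Let $u^0$ be the point of least norm in the convex hull of the last vectors $a_j$, with $u^0:=0$ if $S=\mathcal B$.

**(S.3)** For $\ell=1,\dots,q-1$, let $D_\ell(z)$ consist of the rows of $C_\ell(z)$ and the rows $\nabla g_j(z)^T$, $j\in S$. For $\ell=p$, also append the rows of the maps $w\mapsto\nabla f(x)^Td$ and $w\mapsto h'(x)d$. Write the linear system

$$\begin{aligned}G(z)+G'(z)w&=0,\\ g_j(z)+\nabla g_j(z)^Tw&=0\quad(j\in S),\\ Q_\tau(D_\ell(z)^T)\,\big(D_\ell(z)+D_\ell'(z)[w]\big)\,Q_\tau(D_\ell(z))&=0\quad(\ell=1,\dots,q-1)\end{aligned} \tag{5}$$

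in the form $R(z)+W(z)w=0$.

**(S.4)** For $k=0,1,2,\dots$, compute

$$\tilde z:=z^k-W(z^k)_\tau^+R(z^k),\qquad \tilde u:=Q_\tau(W(z^k))u^0,\qquad z^{k+1}:=\tilde z+t\tilde u,$$

where $t$ is the smallest nonnegative number with $g_j(\tilde z)+t\nabla g_j(\tilde z)^T\tilde u\ge0$ for all $j\in\mathcal B\setminus S$.

The last line of (5) asks that the small singular values of $D_\ell$ vanish to first order. Since $q\le2r+2$, step (S.2) solves $O(r^2)$ nearest-point problems for polytopes, and it is executed only once. An iteration needs $O(r)$ singular value decompositions of order $O(N)$ and one truncated least squares solve with $O(rN^2)$ rows and $N$ columns. Only first and second derivatives of $f$ and $h$ occur.

We first analyze the *reference run*, in which (S.1)–(S.3) are carried out with $z^0=z^*$ and $\tau=0$. Its index sets are those in (4). Let $L_\ell:=\ker C_\ell(z^*)$ and $L:=L_q$, and let $S_p$ be the set $S$ at the end of the first pass. The construction has three properties.

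**(P1)** $L_1\supseteq\cdots\supseteq L_q$, and $C_\ell$ is constant on $z^*+L_\ell$ near $z^*$. This follows from (3) and from $\Pi(ts)=\Pi(s)$ for $t>0$.

**(P2)** For $\ell\notin\{p,q\}$, let $T_\ell$ be the set added to $S$ after $C_\ell$ was listed. By its minimality, there are $y_j>0$ with $\sum_{j\in T_\ell}y_j\nabla g_j(z^*)\perp L_\ell$. Moreover, $L_{\ell+1}=\{w\in L_\ell\mid w_j\in\mathbb Rz_j^*\ \forall j\in T_\ell\}$.

**(P3)** There are $\hat u\in L_p$ and $u\in L$ with

$$\nabla g_j(z^*)^T\hat u>0\quad(j\in\mathcal B\setminus S_p),\qquad \nabla g_j(z^*)^Tu>0\quad(j\in\mathcal B\setminus S).$$

Indeed, we may take the points of least norm at the ends of the two passes, or zero if the index set is empty. In particular, $u$ is the vector $u^0$ of the reference run.

**Lemma 3.2** *On $z^*+L$ near $z^*$, the functions $G$ and $g_j$, $j\in S$, vanish, and $f$ and all $D_\ell$ are constant. Such a point $z$ is a KKT point if $g_j(z)\ge0$ for all $j\in\mathcal B\setminus S$.*

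**Proof.** Let $z=z^*+w$ with $w\in L$ small. By (3), $\nabla f$ and $h'$ are constant on the segment from $x^*$ to $x$. Hence $h'(x^*)d=0$ and $h'(x^*)^T\nu+\eta=0$ show that the first two components of $G$ vanish. The blocks in $\mathcal O$ remain zero, and those in $S$ are multiplied by positive numbers. Therefore $x_i^T\lambda_i=0$ for all $i$, and $G(z)=0$ and $g_j(z)=0$ for $j\in S$. By (P1) and Lemma 2.1, the $D_\ell$ are constant. Also,

$$f(x)-f(x^*)=\nabla f(x^*)^Td=(\lambda^*)^Td=0,$$

since for each $i$ we have $\lambda_i^*=0$ or $d_i\in\mathbb Rx_i^*$. Finally, the blocks outside $\mathcal O\cup\mathcal B$ remain in the interior of their cones, which gives the last claim. □

The next result takes the place of the nonsingularity theorems in [11].

**Theorem 3.3** *Let $z^*$ be a KKT point satisfying (A), (B) or (C). Then the reference run satisfies $\ker W(z^*)=L$.*

**Proof.** Throughout, derivatives are evaluated at $z^*$ or $x^*$. Differentiating the identities of Lemma 3.2 along $L$ gives $L\subseteq\ker W(z^*)$.

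Conversely, let $W(z^*)w=0$. Then $G'w=0$ and $\nabla g_j^Tw=0$ for $j\in S$. Adding a large multiple of $u\in L$ to $w$, we may assume that

$$\nabla g_j^Tw>0\qquad\forall j\in\mathcal B\setminus S. \tag{6}$$

From $G'w=0$ we get $w\in L_1$ and $h'd=0$. By Lemma 2.2, we also get

$$(\lambda_i^*)^Td_i=0,\qquad \eta_i-\lambda_{i0}^*\nabla^2g(x_i^*)d_i\in\mathbb R\lambda_i^*\qquad\forall i\in J_B. \tag{7}$$

For $i\notin J_B$, we have $x_i^*=d_i=0$ or $\lambda_i^*=\eta_i=0$. Consequently,

$$\nabla f^Td=(\mu^*)^Th'd+(\lambda^*)^Td=0.$$

Suppose that $w\in L_\ell$ for some $\ell<q$. Then $D_\ell w=0$, so the last line of (5) shows that $D_\ell'[w]w$ is orthogonal to $\ker D_\ell^T$. Hence $D_\ell e+D_\ell'[w]w=0$ for some $e\in\mathbb R^N$. Since $C_\ell'[w]=0$ by (P1), this means that

$$e\in L_\ell,\qquad \nabla g_j^Te+w^T\nabla^2g_j\,w=0\quad\forall j\in S. \tag{8}$$

For $\ell=p$, the $x$-part $e_x$ of $e$ satisfies in addition

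$$\nabla f^Te_x+d^T\nabla^2f\,d=0,\qquad \nabla h_k^Te_x+d^T\nabla^2h_k\,d=0\quad(k=1,\dots,m). \tag{9}$$

*Step 1: If $w\in L_\ell$ and $\ell\notin\{p,q\}$, then $w\in L_{\ell+1}$.* Multiply the equations (8) with $j\in T_\ell$ by the weights in (P2) and add them. This gives $\sum_{j\in T_\ell}y_j\,w^T\nabla^2g_j\,w=0$. Each term is nonpositive and therefore zero. Lemma 2.1 yields $w_j\in\mathbb Rz_j^*$ for $j\in T_\ell$, as required. In particular, $w\in L_p$.

*Step 2: $Ed=0$.* Assume (A) first. Take $e$ from (8) and (9) with $\ell=p$, fix $\varepsilon>0$, and consider

$$z(t):=z^*+tw+\tfrac12t^2(e+\varepsilon\hat u)\in z^*+L_p,\qquad t\downarrow0 .$$

Then $Ax(t)=b$, the blocks in $\mathcal O$ vanish, and those in $S_p$ stay on their rays. For $j\in S\setminus S_p$, (8) and (P3) give

$$g_j(z(t))=\tfrac12\varepsilon t^2\,\nabla g_j^T\hat u+o(t^2)>0 .$$

For $j\in\mathcal B\setminus S$, (6) gives $g_j(z(t))>0$. Hence $x(t)\in\mathcal K$ for small $t>0$. By (9),

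$$|f(x(t))-f(x^*)|+\|h(x(t))\|=\tfrac12\varepsilon t^2\big(|\nabla f^T\hat u_x|+\|h'\hat u_x\|\big)+o(t^2).$$

Condition (A) now implies $\gamma\|Ed\|^2\le\frac12\varepsilon\big(|\nabla f^T\hat u_x|+\|h'\hat u_x\|\big)$. Since $\varepsilon$ was arbitrary, $Ed=0$.

Next assume (B). It suffices to show that $M'(z^*;w)=0$. Because $G'w=0$, only the projection blocks with $i\notin J_B$ need to be checked. Let $\lambda_i^*=0$, so that $\eta_i=0$. Then $d_i$ lies in the tangent cone to $\mathcal K_i$ at $x_i^*$. This is clear if $x_i^*$ is interior, it follows from $d_i=0$ if $x_i^*=0$, and it follows from $\nabla g_i^Tw\ge0$ otherwise. The directional derivative of $P_{\mathcal K_i}$ at $x_i^*$ is the projection onto this tangent cone, so the block vanishes. The case $x_i^*=0$ is symmetric, since

$$x_i-P_{\mathcal K_i}(x_i-\lambda_i)=\lambda_i-P_{\mathcal K_i}(\lambda_i-x_i).$$

Finally assume (C). As $E=I$, the $x$-part of $u$ is zero. By (P3), $\mathcal B\setminus S$ contains no index $j\le r$, and thus $d\in\mathcal T$. For $d'\in\mathcal T$, (7) gives $(d')^T\eta=(d')^T\Sigma d$. Multiplying the first component of $G'w=0$ by $d'$, we obtain $(d')^THd=0$. Hence $d=0$.

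*Step 3: $w\in L$.* By Step 2 and (3), $\nabla^2f\,d=0$ and $\nabla^2h_k\,d=0$ for all $k$. The first component of $G'w=0$ thus reduces to $(h')^T\nu+\eta=0$. Together with (7), this gives

$$0=-(h'd)^T\nu=d^T\eta=\sum_{i\in J_B}\lambda_{i0}^*\,d_i^T\nabla^2g(x_i^*)d_i .$$

Again each term vanishes. Lemma 2.1 and (7) yield $d_i\in\mathbb Rx_i^*$ and then $\eta_i\in\mathbb R\lambda_i^*$ for all $i\in J_B$. Hence $w\in L_{p+1}$, and repeated use of Step 1 gives $w\in L_q=L$. □

Now choose $\tau^*>0$ such that $2\tau^*$ is a lower bound for the nonzero members of the following finite collection:

- the numbers $\|z_j^*\|$ and $|g_j(z^*)|$;
- the distances tested in the reference run;
- the singular values of the matrices $C_\ell(z^*)$, $D_\ell(z^*)$ and $W(z^*)$ of that run.

**Lemma 3.4** *Let $\tau\in(0,\tau^*]$. For $z^0$ sufficiently close to $z^*$, steps (S.1) and (S.2) produce the index sets and the list of the reference run. Moreover, $u^0\to u$ as $z^0\to z^*$, and $W(z)$ tends to the reference matrix $W(z^*)$ as $z\to z^*$.*

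**Proof.** The claim for (S.1) is clear. Suppose that both runs have made the same decisions so far. By Lemma 2.3, the current vectors $a_j$ tend to their reference values as $z^0\to z^*$. The next tested distance therefore tends to a number that is zero or at least $2\tau$, and the next decision is the same. Induction proves the first claim. The point of least norm in a convex hull depends continuously on the generating points, so $u^0\to u$. The last claim follows from Lemma 2.3, applied to $D_\ell$ and $D_\ell^T$. □

We can now prove the main result.

**Theorem 3.5** *Let $z^*$ be a KKT point of (1) satisfying (A), (B) or (C). Then there are $\tau^*,\kappa>0$ with the following property. For each $\tau\in(0,\tau^*]$ and all $z^0$ in a neighborhood of $z^*$ depending on $\tau$, Algorithm 3.1 is well defined and converges Q-superlinearly to a KKT point $z^\infty$ with*

$$Ex^\infty=Ex^*,\qquad f(x^\infty)=f(x^*),\qquad \|z^k-z^\infty\|\le\kappa\|z^0-z^*\|\quad\forall k .$$

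*If the second derivatives of $f$ and $h$ are locally Lipschitz continuous, then also*

$$\|z^{k+1}-z^\infty\|\le\kappa\|z^k-z^\infty\|^2\qquad\forall k .$$

**Proof.** By Lemma 3.4, we may use the sets and the list of the reference run. Let $\omega$ be a nondecreasing common modulus of continuity of $G'$, $D_\ell'$ and $\nabla g_j$, $j\in\mathcal B$, near $z^*$, with $\omega(\delta)\ge\delta$. In the Lipschitz case, we take $\omega(\delta)=O(\delta)$. Define

$$\delta(z):=\operatorname{dist}(z,z^*+L)+\max\{0,\,-g_j(z)\mid j\in\mathcal B\setminus S\}.$$

This function is Lipschitz continuous with constant $3$. It vanishes at $z^*$, and its zeros near $z^*$ are KKT points by Lemma 3.2. Lemma 2.3 will be used with $\sigma=2\tau^*$, so the constants below do not depend on $\tau$ or $z^0$.

Consider one iteration $z\mapsto z^+$ with $z$ near $z^*$. Let $P_L$ be the orthogonal projector onto $L$, let $\hat z$ be the projection of $z$ onto $z^*+L$, and put $\Delta:=z-\hat z$ and $\delta:=\delta(z)$. Then $\|\Delta\|\le\delta$ and $P_L\Delta=0$. We claim that

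$$R(z)-W(z)\Delta=O(\omega(\delta)\delta),\qquad W(z)P_L=O(\omega(\delta)). \tag{10}$$

For the first two lines of (5), the first estimate follows from Taylor's formula, since $G(\hat z)=0$ and $g_j(\hat z)=0$ for $j\in S$. For the last line, Lemma 3.2 gives $D_\ell(\hat z)=D_\ell(z^*)$. Hence

$$D_\ell(z)-D_\ell'(z)[\Delta]=D_\ell(z^*)+O(\omega(\delta)\delta)\qquad\text{and}\qquad\|D_\ell(z)-D_\ell(z^*)\|=O(\delta).$$

By Lemma 2.3, $Q_\tau(D_\ell(z)^T)D_\ell(z^*)Q_\tau(D_\ell(z))=O(\delta^2)$, which proves the first estimate. The second one holds because $G'(\hat z)$, $D_\ell'(\hat z)$ and $\nabla g_j(\hat z)^T$, $j\in S$, vanish on $L$ by Lemma 3.2.

Put $Q:=Q_\tau(W(z))$. Theorem 3.3, Lemmas 2.3 and 3.4, and (10) show that

$$\|W(z)_\tau^+\|=O(1),\qquad \|Q-P_L\|=O(\omega(\delta)).$$

Since $W(z)_\tau^+W(z)=I-Q$, we obtain

$$\tilde z-\hat z=(Q-P_L)\Delta-W(z)_\tau^+\big(R(z)-W(z)\Delta\big)=O(\omega(\delta)\delta).$$

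In particular, $\tilde z-z=O(\delta)$, and so $g_j(\tilde z)\ge-O(\delta)$ for $j\in\mathcal B\setminus S$. For these $j$, the numbers $\nabla g_j(\tilde z)^T\tilde u$ are close to $\nabla g_j(z^*)^Tu>0$. Therefore $t$ exists and $t=O(\delta)$. It follows that

$$\operatorname{dist}(z^+,z^*+L)\le\|\tilde z-\hat z\|+t\|(Q-P_L)u^0\|=O(\omega(\delta)\delta).$$

The choice of $t$ also gives $g_j(z^+)\ge-O(t^2)$ for $j\in\mathcal B\setminus S$. Altogether, there is a constant $c$ with

$$\|z^+-z\|\le c\,\delta(z),\qquad \delta(z^+)\le c\,\omega(\delta(z))\,\delta(z). \tag{11}$$

Take a ball around $z^*$ on which (11) holds and $c\,\omega(\delta(z))\le\frac12$. If $z^0$ is close enough to $z^*$, induction shows that all iterates remain in this ball and that $\delta(z^k)$ is at least halved in each iteration. The iterates thus converge to a zero $z^\infty$ of $\delta$, and

$$\tfrac13\delta(z^k)\le\|z^k-z^\infty\|\le2c\,\delta(z^k)\le6c\|z^0-z^*\|.$$

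By Lemma 3.2, $z^\infty\in z^*+L$ is a KKT point with the stated properties. Finally, (11) yields

$$\|z^{k+1}-z^\infty\|\le6c^2\,\omega\big(3\|z^k-z^\infty\|\big)\,\|z^k-z^\infty\|,$$

which proves both rates. □

The number $\tau^*$ is not known in advance, but a suitable threshold can be found by restarts. Put $s_k:=\|z^{k+1}-z^k\|$. We *abandon* a run of Algorithm 3.1 as soon as an operation is undefined or one of the following tests fails:

$$\|M(z^k)\|\le s_k/\tau,\qquad s_{k+1}\le\min\{\tfrac14,\,s_k/\tau\}\,s_k . \tag{12}$$

**Corollary 3.6** *Let the second derivatives of $f$ and $h$ be locally Lipschitz continuous. Let $\{\zeta^l\}$ be a sequence with an accumulation point $z^*$ that is a KKT point satisfying (A), (B) or (C). For $l=1,2,\dots$ and $i=1,\dots,l$, run Algorithm 3.1 with $z^0=\zeta^l$ and $\tau=2^{-i}$ until the run is abandoned. Then only finitely many runs are abandoned, and the last run converges Q-quadratically to a KKT point.*

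**Proof.** A run that is never abandoned converges to a point $z^\infty$ with $\frac23s_k\le\|z^k-z^\infty\|\le\frac43s_k$. By (12), $M(z^\infty)=0$ and $\|z^{k+1}-z^\infty\|\le(3/\tau)\|z^k-z^\infty\|^2$.

It remains to exhibit such a run. Let $\Lambda$ be a Lipschitz constant of $M$ near $z^*$, and fix $\tau=2^{-i}\le\tau^*$ with $1/\tau\ge2\max\{\kappa,\Lambda\}$. Choose $l\ge i$ with $\zeta^l$ so close to $z^*$ that Theorem 3.5 applies and the errors $e_k:=\|z^k-z^\infty\|$ satisfy $\kappa e_k\le0.1$. Then $0.9e_k\le s_k\le1.1e_k$. Hence $s_{k+1}\le s_k/4$, $s_{k+1}\le2\kappa s_k^2$ and $\|M(z^k)\|\le2\Lambda s_k$, so that (12) holds for all $k$. □

## 4 Linearly Constrained Second-Order Cone Programs

We now let $h(x)=Ax-b$, which is the setting of [11]. Theorem 3.5 with $E=I$ gives the result announced in the introduction.

**Corollary 4.1** *Let $z^*$ be any KKT point such that $x^*$ satisfies (2). For every sufficiently small $\tau>0$ and all $z^0$ sufficiently close to $z^*$, Algorithm 3.1 with $E=I$ converges Q-superlinearly to a KKT point of the form $(x^*,\mu^\infty,\lambda^\infty)$. The convergence is Q-quadratic if $\nabla^2f$ is locally Lipschitz continuous.*

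Other choices of $E$ admit nonisolated primal solutions. For example, let $f(x)=\varphi(Ex)+c^Tx$, where $\varphi$ is twice continuously differentiable and $\nabla^2\varphi(Ex^*)$ is positive definite. Then (A) holds at the KKT point $z^*$, since $\nabla f(x^*)^T(x-x^*)=(\lambda^*)^Tx\ge0$ for feasible $x$. This includes convex quadratic and linear objectives.

For convex $f$, Corollary 3.6 also provides a globalization. The pairs $(x,\mu)$ belonging to KKT points are the solutions of the variational inequality on $\mathcal K\times\mathbb R^m$ with the continuous monotone mapping $(\nabla f(x)-A^T\mu,\ Ax-b)$. If a solution exists, the hyperplane projection method converges to one from any starting point in that set [7, Section 12.1]. Its iterates, completed by $\lambda=\nabla f(x)-A^T\mu$, can serve as $\{\zeta^l\}$. Thus the restarted method converges globally and Q-quadratically if a KKT point exists, $\nabla^2f$ is locally Lipschitz continuous, and (A) holds at every solution.

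Without a constraint qualification, (2) does not guarantee that a multiplier exists. We therefore also consider the *primal variant* of Algorithm 3.1, which differs as follows.

- The variables $\mu,\lambda$ are omitted, so that $z=x$ and $\mathcal O,\mathcal B\subseteq\{1,\dots,r\}$.
- Only the first pass of (S.2) is made, and afterwards we set $S:=\mathcal B$.
- In (5), we use $G(x):=(Ax-b,\ x_j\ (j\in\mathcal O))$ and the indices $\ell=1,\dots,p$.
- The iteration is $x^{k+1}:=x^k-W(x^k)_\tau^+R(x^k)$.

**Theorem 4.2** *Let $x^*$ be a feasible point satisfying (2). For every sufficiently small $\tau>0$ and all $x^0$ sufficiently close to $x^*$, the primal variant converges Q-superlinearly to $x^*$. The convergence is Q-quadratic if $\nabla^2f$ is locally Lipschitz continuous.*

**Proof.** Let $W(x^*)d=0$ in the reference run. Then $d\in L_1$ and $\nabla g_j(x^*)^Td=0$ for all $j\in\mathcal B$. For $\ell<p$, the matrix $D_\ell$ does not involve $f$, so (8) and Step 1 in the proof of Theorem 3.3 apply unchanged. They give $d\in L_p$.

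For each $\varepsilon>0$, the points $x^*+t(\pm d+\varepsilon\hat u)$ are feasible for small $t>0$ by (P3). Hence $\nabla f(x^*)^T(\pm d+\varepsilon\hat u)\ge0$, and letting $\varepsilon\downarrow0$ gives $\nabla f(x^*)^Td=0$. Thus $D_p(x^*)d=0$, and (8) and (9) hold for $\ell=p$. The argument for (A) in Step 2, with $E=I$, now yields $d=0$.

So $W(x^*)$ has full column rank. Moreover, $G(x^*)=0$ and $g_j(x^*)=0$ for $j\in\mathcal B$. The proofs of Lemma 3.4 and Theorem 3.5 therefore apply with $L=\{0\}$ and $S=\mathcal B$. □

The following example separates (2) from the conditions used earlier. It combines a chain of constraints as in Sturm [18] with a nonconvex part in the spirit of Anitescu [1].

**Example 4.3** The vector $\beta(a,b):=(a+1,a-1,2b)$ lies in the three-dimensional second-order cone if and only if $a\ge b^2$. Let $k\ge2$, and let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors at angles $0$, $\pi/3$ and $2\pi/3$. Let $Ax=b$ describe the affine set of all $x$ with blocks

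$$x_j=\beta(t,\sqrt2\,e_j^T\xi)\quad(j=1,2,3),\qquad x_{3+i}=\beta(v_i,v_{i-1})\quad(i=1,\dots,k),$$

where $t,v_0,\dots,v_{k-1}\in\mathbb R$, $\xi\in\mathbb R^2$ and $v_k:=0$. We extend $t$ and $\xi$ to affine functions of the first three blocks and put

$$f(x):=t-\|\xi\|^2+\phi(\xi).$$

Here $\phi$ is any twice continuously differentiable function with $\phi(\xi)=o(\|\xi\|^2)$.

Feasibility implies $v=0$ and $t\ge\frac32\|\xi\|^2$. Hence $f\ge t/4$ on the feasible set near the point $x^*$ given by $(t,\xi,v)=0$, and (2) holds. The multipliers at $x^*$ are $\lambda_j^*=\frac12y_j(1,1,0)$, where

$$y\ge0,\qquad y_1+y_2+y_3=1,\qquad y_{3+i}=0\quad(i=1,\dots,k-1).$$

Corollary 4.1 applies to each of them.

Now fix any of these multipliers, and let $x(\varepsilon)$ be given by $t=0$, $\xi=0$ and $v_i=\varepsilon^{2^i}$ for $i<k$. Only the last block contributes to the residual, so

$$\|M(x(\varepsilon),\mu^*,\lambda^*)\|=O\big(\varepsilon^{2^{k-1}}\big).$$

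On the other hand, $x(\varepsilon)$ has distance at least $2\varepsilon$ from the feasible set. Thus no error bound holds with an exponent larger than $2^{1-k}$.

The direction $d:=x'(0)\ne0$ satisfies $M'(z^*;(d,0,0))=0$, $d\in\mathcal T$ and $Hd=0$. Hence the multiplier is critical, $\partial_BM(z^*)$ contains a singular matrix, and the weak second-order condition fails. The last failure is not caused by the chain alone: on the $\xi$-directions, $H$ is the form $4\sum_{j\le3}y_j(e_j^T\xi)^2-2\|\xi\|^2$, which has trace zero.

If $v_0$ is added to the objective, then (2) still holds but no multiplier exists. Theorem 4.2 covers this case.

## 5 Optimality of the Growth Exponent

We finally show that (2) cannot be weakened to growth of a higher order, even for the problem $\min\{f(x)\mid x\ge0\}$ with one variable. Consider a deterministic method that evaluates $f,f',f''$ at adaptively chosen points $\xi_1,\xi_2,\dots$, and whose $k$-th iterate $x^k$ is among the first $ck$ of them, for a fixed integer $c$. The proof below is a bisection argument of the kind familiar from information-based complexity, cf. [17].

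**Proposition 5.1** *For every such method and every $\alpha>2$, there is a convex, twice continuously differentiable function $f$ with a minimizer $x^*>0$ such that*

$$f(x)\ge f(x^*)+\gamma|x-x^*|^\alpha\quad\text{near }x^*$$

*for some $\gamma>0$, while $\limsup_k|x^k-x^*|^{1/k}>0$ for every rational starting point. If $\alpha\ge3$, then $f''$ is Lipschitz continuous.*

**Proof.** Let $\rho:=1/10$ and $\theta:=\rho^\alpha$. Choose a smooth convex function $\psi_+$ with

$$\psi_+(x)=x^2\quad(|x|\ge1),\qquad \psi_+(x)=\tfrac12-\theta+\theta\Big(\frac{x-1/5}{\rho}\Big)^2\quad\big(|x-\tfrac15|\le\rho\big).$$

Such a function exists because the secant slopes over the two gaps, $-5/11$ and $5/7$, lie strictly between the adjacent prescribed slopes. These have absolute values $2$ and $2\theta/\rho<1/5$. Put $\psi_-(x):=\psi_+(-x)$ and $\chi_\pm(x):=\psi_\pm(x)-x^2$.

Given signs $\epsilon_1,\epsilon_2,\dots$, define $c_0:=2$, $f_0(x):=(x-2)^2$ and

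$$c_{k+1}:=c_k+\epsilon_{k+1}\rho^k/5,\qquad f_{k+1}(x):=f_k(x)+\theta^k\chi_{\epsilon_{k+1}}\big((x-c_k)/\rho^k\big).$$

The intervals $I_k:=[c_k-\rho^k,c_k+\rho^k]$ decrease to a point $x^*>0$. By induction, $f_k$ is convex and equals $\theta^k((x-c_k)/\rho^k)^2$ on $I_k$, up to a constant. Since $\theta<\rho^2$, the $f_k$ converge uniformly, together with two derivatives, to a convex function $f$. For $\alpha\ge3$, the third derivatives of the $f_k$ are uniformly bounded, so $f''$ is Lipschitz continuous.

Outside $I_k$, we have $f=f_k$, which depends only on $\epsilon_1,\dots,\epsilon_k$. The function $f$ takes the same value $b_k$ at both ends of $I_k$, and $b_k-b_{k+1}=\theta^k/2$. For $x\in I_k\setminus I_{k+1}$, convexity gives

$$f(x)-f(x^*)\ge b_{k+1}-b_{k+2}=\tfrac12\theta^{k+1}\ge\tfrac12\theta\,\big(|x-x^*|/2\big)^\alpha .$$

This is the required growth.

Now choose the signs independently and uniformly at random, and fix a starting point. Put $l_0:=0$, and let $l_j$ be the smallest $l>l_{j-1}$ with $\xi_j\notin I_l$. Then $l_j$ is a stopping time, and $\xi_j$ is determined by the first $l_{j-1}$ signs. The two candidates for the next interval are always disjoint, so each further sign excludes $\xi_j$ with conditional probability at least $1/2$. Hence $l_j$ has expectation at most $2j$. Fatou's lemma shows that $\liminf_kl_{ck}/k<\infty$ almost surely.

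Since $x^*\in I_{l_j+1}$ and $\xi_j\notin I_{l_j}$, we have $|\xi_j-x^*|\ge0.7\rho^{l_j}$. Therefore $|x^k-x^*|\ge0.7\rho^{l_{ck}}$, and $\limsup_k|x^k-x^*|^{1/k}>0$ almost surely. There are only countably many rational starting points, so one choice of signs works for all of them. □

## 6 Final Remarks

For linearly constrained SOCPs, quadratic growth alone is enough for a modified Newton method to converge locally superlinearly, and quadratically if the Hessian is locally Lipschitz continuous. For twice continuously differentiable data, no higher order of growth is enough. These results do not concern the unmodified semismooth Newton method, and our iteration is more expensive than a single semismooth Newton step. The analysis assumes exact arithmetic, and we have not tested the method numerically. Two questions remain open: whether the rank conditions can be compressed so as to preserve sparsity, and whether quadratic growth towards an arbitrary set of minimizers is sufficient.
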